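# Exact Conditions for the Order of Commitments to Matter in Bayesian Persuasion with Two Partially Informed Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Subramanian asked when it matters which of two partially informed senders commits first, if the senders signal in a fixed order to a receiver who tries to match the state. They proposed separate sufficient conditions and necessary conditions. We refute the necessary conditions with a three-state example and prove conditions that are both necessary and sufficient. We consider two forms of early commitment by the sender who signals second: a *table*, indexed by the other sender's signal tokens, and a *policy*, indexed by the beliefs those tokens induce.

For policies, we characterize when the order matters at any given full-support prior. For both forms, we find all utilities for which the order is irrelevant under every admissible information structure and full-support prior, assuming at least four states and strict preferences that depend only on the action. With tables, the senders' utilities must be positive affine transformations of each other. With policies, negative affine transformations are the only addition. Finally, under either form, deciding whether the order matters is both NP-hard and coNP-hard.

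## 1 Introduction

A sender in Bayesian persuasion [7] owes her influence to her ability to commit. When two senders signal one after the other, their commitments need not be made in the same sequence. The sender who signals last may bind herself first, and so change what the other sender finds worth revealing.

Su and Subramanian [10] identified this effect for senders who each know only part of the state. They attributed it to two ingredients: the senders want to collaborate on some actions, and they rank other actions differently, which makes a threat useful. Their Theorem 1 proposes sufficient conditions at a given prior, and their Theorem 2 proposes necessary conditions that do not involve the prior. We show that neither ingredient is needed, and we give exact conditions of both kinds.

### 1.1 Motivating Example

**Example.** A city must decide whether to leave a bridge alone, repair its deck, or rebuild it. One contractor can test whether the bridge is damaged, but not where. A second contractor, who reports afterwards, can detect a corroded deck but cannot tell a failed foundation from a sound bridge. Both earn most from rebuilding, less from a repair, and nothing otherwise. Each must file a test protocol in advance. Since they rank the three decisions alike, can the city ignore who files first?

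It cannot. Persuasion produces lotteries over decisions, and the contractors can disagree about lotteries. Section 3.1 gives the numbers.

***Contributions:***

1. For policies, arbitrary sender utilities and any full-support prior, we give one condition that is necessary and sufficient for the order to matter (Theorem 1).
2. For strict preferences over actions and at least four states, we determine exactly which utilities make the order irrelevant under all admissible information structures and full-support priors (Theorem 2). This covers policies as well as tables, which are the formal model of [10]. It replaces [10, Theorem 2], which is false.
3. For the same class of preferences, we show that on any fixed information structure containing a $3\times4$ or $4\times3$ block, almost all utilities make the order matter at some prior (Theorem 3).
4. We prove that deciding whether the order matters is NP-hard and coNP-hard, even when the senders rank the actions identically (Theorem 4).

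### 1.2 Literature Review

The closest work is [10], from which we take the model, the question, and the idea that an early commitment can serve as a threat. Gentzkow and Kamenica [4] study senders who move simultaneously, and Ravindran and Cui [9] study zero-sum senders. Li and Norman [8] and Wu [13] analyze sequential persuasion in which each sender commits when it is her turn to signal. Teja, Ghalme and Gujar [11] consider partially informed senders who commit simultaneously. These papers do not separate the order of commitment from the order of signalling.

Theorem 1 uses two established ideas. The first is to control an agent's choice of information through the hyperplane that supports her concavified payoff, as Whitmeyer and Zhang [12] do with monetary transfers. The second is the individual rationality condition for vector payoffs in repeated games with incomplete information [1, 5]. In our setting the only means of reward or punishment is the other sender's experiment.

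On the computational side, Hossain et al. [6] prove that best responses and equilibria are hard to compute for simultaneous, fully informed senders. Feldman, Tennenholtz and Weinstein [2] study the complexity of joint signalling by partially informed mediators in auctions. Theorem 4 concerns a different question, the comparison of the two orders. The algorithmic difficulty of this model was raised informally in [10, Section 5.3].

## 2 Problem Formulation

There are senders $S_1,S_2$, a receiver, and a finite state space $\Theta$ with a full-support prior $p$. We often describe a prior by unnormalized masses. Each sender observes a partition of $\Theta$. We call the information sets of $S_1$ *rows* and those of $S_2$ *columns*. They form sets $I$ and $J$, and $m=|I|$. Assumptions 1–4 of [10] amount to the following.

**Assumption 1.** The partitions are *admissible*: neither refines the other, and a row and a column share at most one state.

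### 2.1 Procedure of the game

A commitment of $S_1$ consists of $m$ *tokens*. Token $t$ has a vector $x^t\in\mathbb R_+^I$ of probabilities of being sent in each row, and $\sum_t x^t=\mathbf 1$. Tokens may go unused. An *experiment* of $S_2$ is a finite family of signals with probability vectors $y^s\in\mathbb R_+^J$, where $\sum_s y^s=\mathbf 1$. A *profile* is a commitment of $S_1$ together with an experiment for each token.

In *order $k$*, the game runs as follows.

1. The *leader* $S_k$ commits, and then the other sender, the *follower*, commits.
2. The state is drawn, and $S_1$ sends a token.
3. $S_2$ runs the experiment attached to that token.
4. The receiver sees both realizations and acts.

### 2.2 Receiver's best response

Actions are identified with states. The receiver earns $1$ for matching the state and $0$ otherwise, so she chooses a most likely state. She breaks ties in favor of $S_1$, then in favor of $S_2$, and then by a fixed order. The utility of $S_k$ is $u_k$, and her expected payoff is $U_k$.

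### 2.3 Assumptions on commitments

In order 1, $S_2$ chooses her experiments after seeing the commitment of $S_1$. For order 2 we consider two forms of commitment.

- **Tables.** $S_2$ announces experiments $e_1,\dots,e_m$, one per token. Then $S_1$ chooses among those commitments for which no permutation of the tokens would raise $U_2$. This is the permutation-free program of [10, Section 2.4].
- **Policies.** $S_2$ announces an experiment $e(\mu)$ for each belief $\mu\in\Delta(I)$ that a token could induce. Then $S_1$ chooses freely.

We include policies because the threat in [10, Theorem 1] answers differently to signals that are specified only by the beliefs they induce. Renaming tokens has no effect on a policy. The two forms are nevertheless different models, as Theorem 2 will show.

A *constant* commitment uses the same experiment after every token. It is available in both models, and it makes the permutation constraint vacuous.

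### 2.4 Objectives of senders

As in [10], the leader optimizes over her own commitment and the follower's best replies. Best replies need not exist, which is why [10] uses infinitesimal perturbations. We take limits instead.

The follower's *regret* is the supremum of her payoff over her feasible replies, minus her actual payoff. Let $\mathcal A_k$ be the set of limits of the three agents' payoffs along sequences of plays of order $k$ with regret tending to zero. This set is nonempty and compact. The set $\mathcal E_k$ of *equilibrium payoffs* consists of the points of $\mathcal A_k$ that are best for the leader.

**Definition 1.** The commitment order *matters* if $\mathcal E_1\cap\mathcal E_2=\emptyset$. A sender *prefers order 2* if every point of $\mathcal E_2$ gives her more than every point of $\mathcal E_1$.

## 3 When the Commitment Order Matters – Three-State Conditions

This section and Theorems 2 and 3 use a further assumption.

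**Assumption 2.** Each sender's utility depends only on the action, and no sender is indifferent between two actions.

We then write $\succ_k$ for the preference of $S_k$, and we call $(u_1(\theta),u_2(\theta))$ the *utility point* of action $\theta$.

### 3.1 Identical rankings

Three distinct states $(\alpha,\beta,\gamma)$ form a *corner* if $\alpha,\beta$ share a row and $\beta,\gamma$ share a column. Let $P$ and $Q$ be the masses on which the receiver chooses $\alpha$ and $\beta$.

**Lemma 1.** *Under Assumption 2, suppose all mass lies on a corner, with masses $(\rho,1,G)$ and $\rho>1$. Then every profile gives a pair $(P,Q)$ in the triangle with vertices $(0,0)$, $(2\rho+1,0)$ and $(\rho-1,3)$.*

*Proof.* A token carries masses $(\rho w,w,c)$, and the weights $w$ sum to one. It suffices to show that the token's contribution to $(P,Q)$ lies in $w$ times the triangle.

Suppose $\beta$ is never chosen after the token. Then $Q=0$. Signals that induce $\alpha$ carry no more $\gamma$ than $\alpha$, so $P\le\rho w+w+\rho w$.

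Otherwise $c\le w$, because $S_2$ cannot change the ratio of $\beta$ to $\gamma$. Thus $P+Q\le(\rho+2)w$. Signals that induce $\beta$ or $\gamma$ carry at most $w$ of $\alpha$ in total, so $P\ge(\rho-1)w$. The contribution therefore lies in $w$ times the convex hull of $(\rho-1,0)$, $(\rho+2,0)$ and $(\rho-1,3)$, and this hull is inside the triangle. ∎

In the bridge example, let $\alpha$ be repair, $\beta$ rebuilding, and $\gamma$ no work.

| | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| mass | 4 | 1 | 4 |
| $u_1$ | 1 | 3 | 0 |
| $u_2$ | 2 | 3 | 0 |

The vertices $(0,0)$, $(9,0)$ and $(3,3)$ give normalized sender payoffs $(0,0)$, $(1,2)$ and $(4/3,5/3)$.

**$S_1$ commits first.** She can use the tokens $(4,1,1)$ and $(0,0,3)$. A best reply of $S_2$ splits the first into $(1,1,1)$, which induces $\beta$, and $(3,0,0)$, which induces $\alpha$. This attains the unique best point of the triangle for $S_1$. Hence the senders' equilibrium payoffs are $(4/3,5/3)$.

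**$S_2$ commits first.** She can commit to silence. Then $\beta$ is never chosen, and silence is a best reply of $S_1$, since it induces $\alpha$ surely. This attains the unique best point for $S_2$. Hence the senders' equilibrium payoffs are $(1,2)$.

Both equilibria are exact, and the commitment of $S_2$ in order 2 is constant. Theorem 2 of [10] asserts that, under belief-independent tie-breaking, the order can matter only if the senders rank a certain pair of actions differently. Here ties are broken by a fixed priority and the rankings coincide, so that theorem is false.

### 3.2 Three configurations

The next propositions hold for any admissible partitions that contain the stated configuration. They are proved in Appendices A.1–A.4. The first generalizes the example.

**Proposition 1.** *Under Assumption 2, let $(\alpha,\beta,\gamma)$ be a corner with $\beta\succ_2\alpha$ and $\beta\succ_1\gamma$. Suppose the senders rank $\alpha$ and $\gamma$ alike and the three utility points are not collinear. Then, with tables or with policies, $S_2$ prefers order 2 at some full-support prior.*

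The second needs no agreement at all. A table contains only $m$ experiments, and $S_1$ can find a belief to which all of them are badly suited.

**Proposition 2.** *Under Assumption 2, let $(\alpha,\beta,\gamma)$ be a corner in which $\alpha$ is the favorite of $S_2$ and $\gamma\succ_1\alpha$. Then, with tables, $S_1$ prefers order 2 at some full-support prior.*

Call two states *apart* if they share neither a row nor a column.

**Proposition 3.** *Under Assumption 2, take three states that are pairwise apart and that the senders rank differently. Then $S_2$ prefers order 2 at some full-support prior in each of the following cases:*

*(a) the senders have the same favorite among the three, and commitments are tables or policies;*

*(b) their favorites differ, the utility points are not collinear, and commitments are policies.*

## 4 General Results on When the Commitment Order Matters

### 4.1 General result: An exact condition at a given prior

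In this subsection the utilities may depend on both the state and the action. Let $\mu_0\in\Delta(I)$ be the prior over rows. A commitment of $S_1$ is equivalent to a splitting $\mu_0=\sum_t\tau_t\mu_t$ into at most $m$ beliefs. Let $v_k(\mu,e)$ be the expected payoff of $S_k$ at belief $\mu$ under experiment $e$, and put

$$f(\mu)=\inf_e v_1(\mu,e),\qquad g(\mu)=\sup_e v_2(\mu,e).$$

Let $\mathcal K$ be the set of limits $(\mu,z_1,z_2)$ of sequences $(\mu^n,v_1(\mu^n,e^n),v_2(\mu^n,e^n))$. Let $\mathcal B\subseteq\mathcal K$ consist of the limits of those sequences that also satisfy $g(\mu^n)-v_2(\mu^n,e^n)\to0$. Both sets are compact. The first describes what $S_2$ can do, and the second describes her best replies.

**Definition 2.** A price vector $\lambda\in\mathbb R^I$ is *enforceable* if $\lambda\cdot\mu\ge f(\mu)$ for all $\mu$. A *$\lambda$-plan* is a finite family of points $(\mu_t,z_1^t,z_2^t)\in\mathcal K$ with weights $\tau_t>0$ such that

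$$\sum_t\tau_t\mu_t=\mu_0\qquad\text{and}\qquad z_1^t=\lambda\cdot\mu_t\ \text{ for every }t.$$

Its *value* is $\sum_t\tau_tz_2^t$.

Let $\lambda^*$ minimize $\lambda\cdot\mu_0$ subject to $\lambda\cdot\mu\ge z_1$ on $\mathcal B$. Let $W$ be the largest value of a $\lambda^*$-plan whose points all lie in $\mathcal B$. The proof below shows that both exist.

**Theorem 1.** *Suppose commitments are policies. For any sender utilities and any full-support prior:*

1. *$W$ is the largest payoff of $S_2$ in $\mathcal E_1$.*
2. *The payoff of $S_2$ in $\mathcal E_2$ is the largest value of a $\lambda$-plan with $\lambda$ enforceable. It is at least $W$.*
3. *The commitment order matters if and only if some enforceable $\lambda$ has a $\lambda$-plan with at most $m$ points and value greater than $W$.*

The proof is in Appendix A.5. In effect, $S_2$ pays $S_1$ a price $\lambda_i$ per unit of probability of row $i$, and she punishes every belief outside the plan. At beliefs where her best reply would give $S_1$ more than $\lambda\cdot\mu$, she is making a threat. At points of the plan where it would give less, she is making a promise. The conditions of [10, Theorem 1] concern threats against mixtures of two rows. Theorem 1 covers threats and promises on any number of rows.

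In Section 3.1, we have $\lambda^*=(12/5,0)$ and $W=5/3$. Silence enforces $\lambda=(9/5,0)$, and the single point $(\mu_0,1,2)$ is a $\lambda$-plan of value $2$.

### 4.2 General result: An exact condition on utilities

**Theorem 2.** *Let $|\Theta|\ge4$ and let the utilities satisfy Assumption 2. The commitment order fails to matter for every admissible pair of partitions and every full-support prior if and only if $u_2=\kappa u_1+d$ for constants $\kappa,d$, where*

1. *$\kappa>0$, if commitments are tables;*
2. *$\kappa\ne0$, if commitments are policies.*

The proof is in Appendix A.6. With tables, only common interest makes the order irrelevant in every environment. With policies, zero-sum interest does so too. In particular, no condition on the senders' rankings alone can guarantee this irrelevance.

Theorem 2 lets the partitions vary. The next result, also proved in Appendix A.6, keeps them fixed. An $r\times s$ *block* consists of $r$ rows and $s$ columns such that each of these rows meets each of these columns.

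**Theorem 3.** *Fix admissible partitions that contain a $3\times4$ or $4\times3$ block. Suppose Assumption 2 holds and no three utility points in the block are collinear. Then, with tables or with policies, the commitment order matters at some full-support prior.*

## 5 Discussion

### 5.1 Algorithmic limits

For rational data, the condition of Theorem 1 is decidable. By Carathéodory's theorem for cones, $|J|+2$ signals suffice to produce any feasible pair $(v_1,v_2)$ at a given belief. Hence $f$, $g$, $\mathcal K$ and $\mathcal B$ are semialgebraic, and the condition is a first-order sentence over the reals. An efficient test should not be expected in either model.

**Theorem 4.** *With tables or with policies, deciding whether the commitment order matters in a game with rational data is NP-hard and coNP-hard. This holds even if each sender's utility depends only on the action and takes three values, and the senders have the same weak ranking of the actions.*

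The proof is in Appendix A.7. It follows that, unless NP = coNP, no condition with polynomially checkable witnesses can characterize when the order matters, or when it does not.

### 5.2 Remaining questions

Theorem 1 does not cover tables, because the permutation constraint couples the tokens. We have no structural characterization for tables at a given prior. For fixed partitions, Theorem 3 leaves out a null set of utilities, as well as structures that contain no such block.

## A Appendix: Proofs and Calculations

### A.1 From three states to full support

Propositions 1–3 start from masses $q$ on three states. Let $p_\delta$ add mass $\delta$ to every other state. We regard a policy as a function of the token's vector $x^t$ up to scale. This is equivalent to the original definition at full-support priors, and it makes sense under $q$ too.

Every profile gives sender payoffs under $p_\delta$ and $q$ that differ by $O(\delta)$, uniformly over profiles. To see this, consider a realization after which the receiver chooses an added state under $p_\delta$. Its mass is at most $|\Theta|$ times the mass it carries of that state. So all such realizations have total mass at most $|\Theta|^2\delta$. After any other realization her choice is the same under both priors, because Assumption 2 makes her tie-breaking a fixed priority.

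Say that the leader *secures* $v$ if, for each $\eta>0$, there are a commitment and an $\varepsilon>0$ such that, under $q$, every reply with regret at most $\varepsilon$ gives her at least $v-\eta$. With tables, we require such a commitment of $S_2$ to be constant.

Take any $\delta_n\to0$ and an equilibrium payoff of order $k$ at each $p_{\delta_n}$. Choose a play whose regret is at most $1/n$ and whose payoffs are within $1/n$ of that equilibrium. We call these plays, evaluated under $q$, a *test sequence*. The uniform estimate gives two facts.

- **(T1)** In order 1, the regret of $S_2$ under $q$ tends to zero.
- **(T2)** In either order, the lower limit of the leader's payoff is at least every value she secures.

Suppose a sender's lower limit along every test sequence of order 2 exceeds her upper limit along every test sequence of order 1. Then she prefers order 2 at $p_\delta$ for all small $\delta$, since otherwise a sequence of violations would supply a contradicting pair of test sequences. We use this criterion in the next three proofs.

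### A.2 Proof of Proposition 1

Normalize $u_k(\gamma)=0$, and write $a_k=u_k(\alpha)$ and $b_k=u_k(\beta)$. The hypotheses say that

$$b_1>0,\qquad b_2>a_2,\qquad a_1a_2>0,\qquad b_1/a_1\ne b_2/a_2.$$

Take $q=(\rho,1,\rho+1)$ and let $X=(\rho-1,3)$. Let $Y=(2\rho+1,0)$ if the $a_k$ are positive, and $Y=(0,0)$ if they are negative. Both senders strictly prefer $Y$ to the third vertex of the triangle in Lemma 1.

Sender $S_k$ prefers $X$ when $\rho<\rho_k$ and $Y$ when $\rho>\rho_k$, where

$$\rho_k=3b_k/a_k-2\quad(a_k>0),\qquad \rho_k=1+3b_k/|a_k|\quad(a_k<0).$$

The two thresholds differ. Moreover, $\rho_2>1$ in the first case and $\rho_1>1$ in the second. Fix $\rho>1$ strictly between the thresholds. Each sender then has a unique best point in the triangle, which is $X$ for one and $Y$ for the other. We show that either leader secures her payoff at $X$ and her payoff at $Y$.

*Leader $S_1$.* She uses the token $(\rho,1,c)$ and reveals the rest of $\gamma$.

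If $c<1$, only $\alpha$ and $\beta$ can follow this token. Since $b_2>a_2$, sender $S_2$ maximizes $Q$. The supremum is $2+c$, approached by a signal with masses $(1-\eta,1,c)$. As $c\uparrow1$, the outcomes of replies with vanishing regret approach $X$.

If $1<c<\rho$, only $\alpha$ and $\gamma$ can follow. When $a_2>0$, sender $S_2$ maximizes $P$, and silence gives the maximum $\rho+1+c$. When $a_2<0$, she minimizes $P$. The infimum is $\rho-c$, approached by a signal with masses $(c-\eta,1,c)$. As $c\uparrow\rho$, the outcome approaches $Y$ in both cases.

*Leader $S_2$.* If she commits to silence, then $Q=0$. Sender $S_1$ maximizes or minimizes $P$ according to the sign of $a_1$. She approaches $Y$ with the tokens above, taking $c\uparrow\rho$ or $c=\rho+1$ respectively.

Alternatively, $S_2$ sends one signal with probability $(1-\eta)/\rho$ in the column of $\alpha$ and surely in the other columns. A second signal reveals the rest of $\alpha$. The first signal never induces $\alpha$, so $P=\rho-1+\eta$ whatever $S_1$ does. Since $b_1>0$, sender $S_1$ maximizes $Q$, whose supremum is $3-\eta$. As $\eta\to0$, the outcome approaches $X$.

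By (T2), the outcome of every test sequence converges to the leader's best vertex. Hence $S_2$ prefers order 2. ∎

### A.3 Proof of Proposition 2

In the same notation, $a_1<0<a_2$ and $b_2<a_2$. Take $q=(2,1,2^N)$ with $N=16m$.

*Order 1.* Consider a token $(2w,w,c)$ with $w>0$. If $c<2w$, silence induces $\alpha$, the favorite of $S_2$, on the token's whole mass, which is at least $3w$. If $c\ge2w$, then $\beta$ cannot be chosen and $S_2$ maximizes $P$. She gets at least $4w$ in the limit by pooling all of $\alpha$ with just under $2w$ of $\gamma$.

In both cases her regret on the token is at least $\min(a_2,a_2-b_2)$ times $\max(Q,3w-P)$. By (T1), every test sequence has $Q\to0$ and $\liminf P\ge3$ in total. Thus $\limsup U_1\le3a_1$.

*Order 2.* Fix a table $e_1,\dots,e_m$. Let $S_1$ use the token $(2,1,c)$ with $c\in\{2,4,\dots,2^N\}$, and reveal the rest of $\gamma$. Then $Q=0$.

Suppose this token is assigned an experiment $e$ whose signal $s$ has probabilities $y_s$ and $y'_s$ in the columns of $\alpha$ and $\beta$. That signal induces $\alpha$ only if $cy'_s\le2y_s$. Therefore

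$$P\le2+\Psi(e,c),\qquad \Psi(e,c)=\sum_s2cy'_s\,\mathbf 1\{cy'_s\le2y_s\}.$$

Summing a geometric series gives $\sum_c\Psi(e,c)\le\sum_s8y_s=8$. Hence some $c$ satisfies $\sum_t\Psi(e_t,c)\le8m/N=1/2$.

For this $c$, every permutation of the tokens gives $P\le5/2$. At least one permutation is a feasible reply at $p_\delta$. So every equilibrium at $p_\delta$ has $U_1\ge\frac52a_1-O(\delta)$. Since $\frac52a_1>3a_1$, sender $S_1$ prefers order 2. ∎

### A.4 Proof of Proposition 3

Call the states $\theta_1,\theta_2,\theta_3$. Under $q$, each sender knows the state. Let $n_{ab}$ be the mass of state $\theta_b$ on which action $\theta_a$ is chosen. The receiver's optimality gives $n_{ab}\le n_{aa}$. Along a test sequence of order 1,

$$n_{ab}\to0\quad\text{whenever }\theta_b\succ_2\theta_a.\tag{1}$$

Indeed, $S_2$ could announce the state whenever she prefers it to the action her signal would induce. What remains of each signal would induce the same action as before. Her gain would be $\sum_{a,b}n_{ab}(u_2(\theta_b)-u_2(\theta_a))^+$, and this tends to zero by (T1).

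**Part (a).** Label the states so that $\theta_1\succ_1\theta_2\succ_1\theta_3$ and $\theta_1\succ_2\theta_3\succ_2\theta_2$. Normalize $u_1=(1,1-2r,0)$ with $0<r<1/2$. Put $h=r/8$ and $q=(1,1+h,1+2h)$.

*Order 1.* The tokens $(1,1,1)$, $(0,h,0)$ and $(0,0,2h)$ secure $3+(1-2r)h$, because silence after the first induces the common favorite. By (1),

$$U_1=n_{11}+n_{12}+n_{13}+(1-2r)n_{22}+o(1).$$

We have $n_{1b}\le1$ for all $b$, and $n_{22}\le1+h-n_{12}$. So (T2) forces $n_{1b}\to1$ for all $b$, and $n_{22}\to h$. The masses of the three actions tend to $(3,h,2h)$.

*Order 2.* Let $S_2$ commit to the constant experiment that splits $q$ into $(1,1,1)$ and $(0,h,2h)$. For a token with probabilities $x=(x_1,x_2,x_3)$, define

$$d(x)=(1+2r)x_1+(1-r)(x_2+x_3)-\bigl(\text{payoff of }S_1\text{ from this token and the first signal}\bigr).$$

If the first signal induces $\theta_1$, then $x_1\ge x_2,x_3$ and $d(x)=r(2x_1-x_2-x_3)$. Otherwise $d(x)\ge r(x_1+x_2+x_3)$.

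The second signal induces $\theta_2$ only if $x_2\ge2x_3$. In that event both cases give $d(x)\ge rx_2/2$. The second signal then has mass $h(x_2+2x_3)\le2hx_2\le d(x)/2$. Summing over tokens,

$$U_1\le3-\tfrac12\sum_td(x^t).$$

Silence gives $S_1$ exactly $3$, so vanishing regret forces $\sum_td(x^t)\to0$. By the bounds above, the masses of the actions then tend to $(3,0,3h)$. Thus $S_2$ secures $h(u_2(\theta_3)-u_2(\theta_2))>0$ more than her limit in order 1.

**Part (b).** Label the states so that $\theta_1\succ_2\theta_2\succ_2\theta_3$, and take $q=(1,1,1)$. Put $\sigma=\sum_au_1(\theta_a)$ and

$$Z=\{z\in\mathbb R_+^3:\ z_1+z_2+z_3=3,\ u_1\cdot z\ge\sigma\}.$$

*Order 2.* Take $z\in Z$ with $u_1\cdot z>\sigma$. Such points are dense in $Z$. Consider the experiment whose signal $a$ carries mass $(1-\eta)z_a/3$ of each state and a further $\eta$ of $\theta_a$. It gives action masses $(1-\eta)z+\eta\mathbf 1$.

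Let $S_2$ use this experiment after uninformative tokens and reveal her column after all others. Then $U_1$ equals $\sigma$ plus a positive multiple of the probability of uninformative tokens. Vanishing regret drives that probability to one. Hence $S_2$ secures $\max_{z\in Z}u_2\cdot z$.

*Order 1.* Let $z$ be a limit point of the action masses along a test sequence. We show that $z$ lies in $Z$ but does not maximize $u_2$ there. Put $d_{ab}=u_1(\theta_a)-u_1(\theta_b)$. By (1),

$$U_1=\sigma+\sum_{a<b}n_{ab}d_{ab}+o(1).$$

Sender $S_1$ secures $\sigma$ by full revelation, so $z\in Z$. For $a<b$, she also secures $\sigma+d_{ab}$ by pooling $\theta_a$ with $\theta_b$ and revealing the third state, since $S_2$ then induces $\theta_a$ on almost all of the pool.

If $d_{ab}<0$ for all $a<b$, then $z=(1,1,1)$. As the utility points are not collinear, a small change of $z$ preserves its sum and $u_1\cdot z$ while raising $u_2\cdot z$.

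Otherwise (T2) gives $u_1\cdot z>\sigma$. We also have $z\ne(3,0,0)$. That point gives $S_1$ the payoff $\sigma+d_{12}+d_{13}$, and one of $d_{12},d_{13}$ is negative because $\theta_1$ is not her favorite, so she secures strictly more. A small move from $z$ towards $(3,0,0)$ therefore stays in $Z$ and raises $u_2\cdot z$. ∎

### A.5 Proof of Theorem 1

We use two elementary facts.

- Given a finite splitting of $\mu_0$ and a linear objective, the same beliefs can be reweighted so that at most $m$ are used and the objective does not fall. This holds because the weights solve a linear program with $m$ equality constraints.
- Tokens with equal beliefs can be merged without changing any payoff. Sender $S_2$ draws one of their experiments with the corresponding weights and announces the draw.

**Step 1: $\lambda^*$ and $W$ exist.** The set $\mathcal B$ contains a point above every belief $\mu$ with $z_1\ge f(\mu)$, obtained from nearly best replies at $\mu$ itself. The convex hull of $\{(\mu,z_1):(\mu,z_1,z_2)\in\mathcal B\}$ is compact. Its upper boundary is concave, so it has a supporting linear function at the interior point $\mu_0$. The minimizers $\lambda^*$ are exactly these supporting functions, and they are enforceable.

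The top point above $\mu_0$ is a convex combination of points with $z_1=\lambda^*\cdot\mu$. So a $\lambda^*$-plan in $\mathcal B$ exists. Plans with at most $m$ points suffice, and compactness shows that $W$ is attained.

**Step 2: plans can be approximated by profiles.** Take a $\lambda$-plan of value $v$. Define the *penalty* of a pair $(\mu,e)$ as $|\lambda\cdot\mu-v_1(\mu,e)|$. If the plan lies in $\mathcal B$, add $g(\mu)-v_2(\mu,e)$ to it. We claim that there are profiles whose mean penalty tends to zero and for which $\liminf U_2\ge v$.

Approximate point $t$ of the plan by pairs $(\mu_t^n,e_t^n)$ whose penalty tends to zero. Since $\mu_0$ is interior, there are $\eta_n\to0$ with $(1-\eta_n)\sum_t\tau_t\mu_t^n\le\mu_0$ coordinatewise. Give pair $t$ the weight $(1-\eta_n)\tau_t$. Complete the splitting with degenerate beliefs of total weight $\eta_n$ and arbitrary experiments.

The mean penalty $\pi_n$ tends to zero, and the mean of $v_2$ tends to $v$. Choose $L_n\to\infty$ with $L_n\pi_n\to0$. Reduce to $m$ tokens without lowering the mean of $v_2-L_n\cdot\text{penalty}$, which is at least $v-o(1)$. Since $v_2$ is bounded, the claim follows.

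**Step 3: enforcement.** Let $\lambda$ be enforceable. Suppose a sequence of profiles has mean $|\lambda\cdot\mu-v_1|$ at most $\varepsilon_n^2$, where $0<\varepsilon_n\to0$. We claim that every limit of their payoffs lies in $\mathcal A_2$.

Call $e$ *punishing* at $\mu$ if $v_1(\mu,e)\le f(\mu)+\varepsilon_n$. The tokens with $v_1>\lambda\cdot\mu+\varepsilon_n$ have total probability at most $\varepsilon_n$. Give them punishing experiments, which does not change the limit. Merge tokens with equal beliefs, and extend the profile to a policy by punishing at every other belief.

At each $\mu$, this policy gives $S_1$ at most $\lambda\cdot\mu+\varepsilon_n$. So no reply earns more than $\lambda\cdot\mu_0+\varepsilon_n$. The given reply earns $\lambda\cdot\mu_0-o(1)$, and its regret vanishes.

**Step 4: order 1.** Take a sequence defining a point of $\mathcal A_1$. Pass to a subsequence on which the weights, beliefs and payoffs of all $m$ tokens converge. The regret is $\sum_t\tau_t(g(\mu_t)-v_2(\mu_t,e_t))$, a sum of nonnegative terms. Hence each token of positive limiting weight converges to a point of $\mathcal B$.

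It follows that $U_1\le\lambda^*\cdot\mu_0$ in the limit, with equality exactly when these points form a $\lambda^*$-plan. In that case $U_2\le W$. By Step 2, some point of $\mathcal A_1$ has $U_1=\lambda^*\cdot\mu_0$ and $U_2\ge W$. This proves part 1.

Every point of $\mathcal E_1$ thus comes from a sequence to which Step 3 applies with $\lambda=\lambda^*$. Therefore $\mathcal E_1\subseteq\mathcal A_2$.

**Step 5: order 2.** Take a sequence defining a point of $\mathcal A_2$, with policies $e^n(\cdot)$, and put $\varphi_n(\mu)=v_1(\mu,e^n(\mu))$. The supremum of the payoffs available to $S_1$ is the concave envelope of $\varphi_n$ at $\mu_0$. Let $\lambda^n$ support that envelope at $\mu_0$. Then $\lambda^n\cdot\mu\ge\varphi_n(\mu)\ge f(\mu)$ for all $\mu$.

The coordinates of $\lambda^n$ are bounded below, and $\lambda^n\cdot\mu_0$ is bounded above. So a subsequence converges to an enforceable $\lambda$. The regret equals $\sum_t\tau_t(\lambda^n\cdot\mu_t-\varphi_n(\mu_t))$, again a sum of nonnegative terms. Along a further subsequence, the tokens of positive limiting weight therefore converge to a $\lambda$-plan whose value is the limit of $U_2$.

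Conversely, Steps 2 and 3 show that $S_2$ attains at least the value of any $\lambda$-plan with enforceable $\lambda$. Together with the enforceability of $\lambda^*$, this proves part 2.

If the equilibrium payoff of $S_2$ in order 2 exceeds $W$, then $\mathcal E_1$ and $\mathcal E_2$ are disjoint. If it equals $W$, then her best point of $\mathcal E_1$ lies in $\mathcal A_2$ and hence in $\mathcal E_2$. Since any plan can be reduced to at most $m$ points without loss of value, part 3 follows. ∎

### A.6 Proofs of Theorems 2 and 3

**Theorem 2, sufficiency.** Let $\kappa>0$, and take profiles along which $U_1$ approaches its supremum over all profiles. Merge tokens with equal beliefs, and then permute the tokens optimally for $S_2$. Neither operation lowers a sender's payoff. The resulting profiles can be played in either order and in either model. Both senders approach their global suprema, so any limit of the payoffs lies in $\mathcal E_1\cap\mathcal E_2$.

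Let $\kappa<0$, with policies, and let $F$ be the concave envelope of $f$ at $\mu_0$. In order 1, the regret of $S_2$ is $|\kappa|\sum_t\tau_t(v_1(\mu_t,e_t)-f(\mu_t))$. Hence $U_1\le F$ on $\mathcal A_1$. Every policy gives $S_1$ at least $f(\mu)$ at belief $\mu$, so $U_1\ge F$ on $\mathcal A_2$. Thus $S_2$ cannot earn more than $W$ in order 2, and the order does not matter by Theorem 1.

**Theorem 2, necessity.** Suppose the stated relation fails. If the utility points are not collinear, choose three that are not. Otherwise, by Assumption 2, commitments are tables and $\kappa<0$. In that case choose any three states, which the senders rank in opposite ways.

- If the rankings of the triple agree, arrange it as a corner with the favorite as $\beta$, and apply Proposition 1.
- If the rankings differ but the favorites agree, place the states pairwise apart and apply Proposition 3(a).
- If the favorites differ and commitments are policies, place the states pairwise apart and apply Proposition 3(b).
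- If the favorites differ and commitments are tables, form a corner with the favorite of $S_2$ as $\alpha$ and the favorite of $S_1$ as $\gamma$. Apply Proposition 2.

Each arrangement extends to admissible partitions. When the three states are apart, put a fourth state in the row of the first and the column of the second. In every case, give each remaining state a new row and a new column. ∎

**Theorem 3.** Let $\theta^*$ be the favorite of $S_2$ in the block.

Suppose first that $S_1$ prefers to $\theta^*$ some state $\gamma$ of the block that is apart from it. With tables, apply Proposition 2 with $\alpha=\theta^*$, taking $\beta$ in the row of $\theta^*$ and the column of $\gamma$. With policies, add a third state of the block that is apart from both, and apply Proposition 3(b).

Otherwise both senders prefer $\theta^*$ to all six states of the block that are apart from it. If two of these six are apart and ranked differently, apply Proposition 3(a) to them and $\theta^*$.

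In the remaining case, the six states form a $2\times3$ or $3\times2$ block in which the senders agree on every pair that is apart. If it has three columns, take the state that $S_1$ prefers in each. Two of these lie in one row. Of these two, let $\beta$ be the one that $S_2$ prefers and $\alpha$ the other. Let $\gamma$ be the other one of the six in the column of $\beta$. Proposition 1 applies to $(\alpha,\beta,\gamma)$.

If the small block has three rows, take the state that $S_2$ prefers in each. Two of these lie in one column. Let $\beta$ be the one that $S_1$ prefers, $\gamma$ the other, and $\alpha$ the other one of the six in the row of $\beta$. Proposition 1 applies again. ∎

### A.7 Proof of Theorem 4

Given a graph $(V,E)$ without isolated vertices and an integer $1\le\ell\le|E|$, it is NP-complete to decide whether the maximum cut size $C$ is at least $\ell$ [3]. Put

$$M=4|E|,\qquad N=3|E|+4,\qquad \rho=N^2+1,\qquad H=\rho M^{|V|}.$$

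**The game.** Start with a corner $(\alpha,\beta,\gamma)$ of masses $(\rho,1,\rho)$. Add a row for each vertex. For each ordered pair $(v,v')$ of adjacent vertices, add a column containing a state of mass $HM$ in row $v$ and a state of mass $H$ in row $v'$. Call these the *graph states*.

Let $u_k(\alpha)=1$ and $u_k(\beta)=b_k=1+N^2/t_k$, where $t_k\in[1,N]$ is chosen below. All other actions give both senders zero. The partitions are admissible, and the game has polynomial bit length.

**The graph states.** Suppose a token has probability $M^{\xi_v}$ in row $v$. In column $(v,v')$, the ratio of the total mass to the larger mass is $1+M^{-|1+\xi_v-\xi_{v'}|}$. With $d_{vv'}=|\xi_v-\xi_{v'}|$, these ratios sum to

$$\Phi(\xi)=2|E|+\sum_{\{v,v'\}\in E}\left(M^{-|d_{vv'}-1|}+M^{-d_{vv'}-1}\right).$$

If two consecutive values of $\xi$ differ by more than $1$, shrinking that gap to $1$ does not lower $\Phi$. So $\Phi$ attains its maximum $D$ at some $\xi^*\in[-|V|,0]^V$. We claim that

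$$2|E|+C\le D\le2|E|+C+\tfrac12.\tag{2}$$

For the lower bound, give the two sides of a maximum cut the values $0$ and $-1$. For the upper bound, cut the graph by the parity of $\lfloor\xi_v+\zeta\rfloor$, with $\zeta$ uniform on $[0,1)$. An edge is cut with probability at least $(1-|d_{vv'}-1|)^+$. Convexity gives $M^{-r}\le(1-r)^++1/M$ for $r\ge0$. Hence $\Phi(\xi)\le2|E|+C+2|E|/M$, which proves (2).

The definition of $D$ has two consequences.

- After any token and signal, the total mass of graph states is at most $D$ times the largest mass of a graph state. Tokens with zero entries are covered by continuity.
- After a token with probabilities $M^{\xi^*_v}$, the larger mass in each graph column is at least $\rho$. So for any numbers $r_s\ge0$ with sum at most $\rho$, sender $S_2$ can make signal $s$ carry graph mass $Dr_s$, with no graph state above $r_s$.

**Payoff bounds.** Define

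$$X_k=(3+D)b_k+(1+D)(\rho-1),\qquad Y=2\rho+1+D\rho.$$

Consider a token with corner masses $(\rho w,w,c)$. If $\beta$ is never chosen after it, then each sender's payoff from it is at most $\rho w+w+\rho w+D\rho w=wY$. This applies in particular when $c>w$.

If $c\le w$, let $z$ and $z'$ be the masses of $\alpha$ and $\beta$ on which $\beta$ is chosen. Then $z\le z'\le w$, and the payoff of $S_k$ from the token is at most

$$b_k\bigl(z+(2+D)z'\bigr)+(1+D)(\rho w-z)+2(w-z').$$

Since $b_k>N>1+D$, this expression increases in $z$ and $z'$. It is therefore at most $wX_k$. Summing over tokens, every profile has an $\omega\in[0,1]$ such that

$$U_k\le\omega X_k+(1-\omega)Y\qquad(k=1,2).\tag{3}$$

**Two profiles.** In each profile, $S_1$ uses a main token with probabilities $M^{\xi^*_v}$ in the graph rows, and a second token for the remaining mass. Sender $S_2$ uses a constant experiment, whose last signal collects any leftover mass.

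- In profile X, the main token has corner masses $(\rho,1,1)$. One signal carries $(1,1,1)$ and graph mass $D$, and induces $\beta$. Another carries $(\rho-1,0,0)$ and graph mass $D(\rho-1)$, and induces $\alpha$. The payoffs are $(X_1,X_2)$.
- In profile Y, the main token carries the whole corner. One signal carries the whole corner and graph mass $D\rho$, and induces $\alpha$. The payoffs are $(Y,Y)$.

If both senders prefer the same one of these profiles, then by (3) it maximizes both payoffs. It is then an equilibrium in both orders, and the order does not matter.

Suppose instead that $X_1>Y>X_2$. In order 1, profile X has zero regret by the bound for $c\le w$. So the equilibrium payoff of $S_1$ is $X_1$. By (3), this forces $\omega\to1$, and hence $U_2\le X_2$ on $\mathcal E_1$.

In order 2, the constant experiment of profile Y prevents $\beta$ from ever being chosen. Profile Y thus has zero regret, and $U_2\ge Y>X_2$ on $\mathcal E_2$. So the order matters in both models.

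**The reductions.** A direct calculation gives

$$X_k-Y=(3+D)(b_k-1)-(\rho-1)=N^2\left(\frac{3+D}{t_k}-1\right).$$

Let $T=2|E|+\ell+11/4$, which lies in $[1,N]$. By (2), we have $3+D>T$ when $C\ge\ell$, and $3+D<T$ when $C<\ell$. In either case $1<3+D<N$.

With $(t_1,t_2)=(T,N)$, the order therefore matters exactly when $C\ge\ell$. With $(t_1,t_2)=(1,T)$, it matters exactly when $C<\ell$. These reductions prove NP-hardness and coNP-hardness, respectively. ∎
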